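\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[margin=1.3in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{What the ResNet Norm Measures:\\ Sharp Sandwich Bounds with and without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacot introduced a `ResNet norm' on functions and stated a sandwich bound that places it between two combinations of circuit size and H\"older regularity, with a gap of a factor two in the circuit exponent. We determine this norm up to constants: for every $\omega>1$, the $\omega$-ResNet norm is equivalent to the H\"older norm of exponent $1/\omega$. The upper half of the sandwich therefore holds with no circuit term and no loss in the exponent, while the circuit part of the lower half is false in dimension three and above. We then show that circuit size reappears when the activations that enter the norm are measured along noisy forward passes. For every rate $\gamma\geq2\omega$, a suitable noise level gives a sandwich bound whose sides have the same H\"older exponent, the same error norm, no penalty on circuit depth, and the same rate $\gamma$ up to logarithms. Both results come from networks that verify a probabilistically checkable proof of their own output.
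\end{abstract}

\section{Introduction}

A very large network can still be simple, and a measure of parameter complexity should say in what sense. One attractive answer is computational: a network is simple when a small circuit can replace it. Jacot \cite{jacot} proposed a weighted $\ell_1$ complexity $R(\theta)$ for Residual Networks (ResNets) with this purpose. He compared the induced norm $\|f\|_{R^\omega}$ with the Harder than Monte Carlo (HTMC) norm $\|f\|_{M^\gamma}$, which is finite when $f$ has $\epsilon$-approximating circuits of size $O(\epsilon^{-\gamma})$. His main theorem states that for $\omega>1$ and $\delta>0$,
\begin{equation}\label{eq:old}
\|f\|_{M^{2\omega+\delta}(L_2(\pi))}+\|f\|_{C^{1/\omega}}\lesssim\|f\|_{R^\omega}\lesssim\|f\|_{M^{\omega-\delta}_{p=2/3}(L_\infty)}+\|f\|_{C^{1/(\omega-\delta)}}.
\end{equation}
The two sides differ in the circuit exponent, the H\"older exponent, the error norm, and a penalty on circuit depth (the index $p=2/3$).

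In this paper we identify the ResNet norm, and find a modification under which it does measure circuit size:
\begin{itemize}
\item Without noise: $\|f\|_{R^\omega}$ is equivalent to $\|f\|_{C^{1/\omega}}$. This is the best possible form of the right inequality in \eqref{eq:old}, and it disproves the circuit part of the left one.
\item With noise: let $R_\eta$ be the same complexity, with activations measured under perturbations that can move the output by at most $\eta$. If a $C^{1/\omega}$ function needs circuits of size $S$ at accuracy about $\epsilon$, then the least $R_\eta$ at that accuracy lies between $\eta\sqrt S$ and $\epsilon^{1-\omega}+\eta\sqrt S$, up to logarithms, for all $\eta\le\epsilon$. The resulting sandwich has none of the four mismatches above, apart from logarithms.
\item Self-checking networks: $R(\theta)$ charges a neuron the size of its input times its effect on the output. We compute the answer twice. The first computation has no effect on the output, because its mistakes are caught and repaired. The second does the repairs, and has tiny inputs because no mistake occurs. Only the check between them is paid for, and checking is cheap.
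\end{itemize}

\subsection{Related Works}

\textbf{Norms and Computation:} The closest work is \cite{jacot}. We take from it the definitions, the H\"older lower bound, the use of multilevel Monte Carlo \cite{giles} for pruning, and the plan of summing over scales circuits that act on weighted bits. We know of no later improvement of \eqref{eq:old} in the literature. Mu\c{s}at \cite{musat} relates the weight norm of constant-precision looped networks to Kolmogorov complexity, in a setting where the norm controls the number of non-zero weights. Nakhleh and Nowak \cite{nakhleh} study the function spaces of the path norm, whose unit balls stay small at large depth.

\textbf{Noise Stability:} Compression and generalization bounds often need the hidden layers to be controlled under perturbation \cite{arora,nagarajan}. Our noisy forward passes are modelled on the all-layer margin of Wei and Ma \cite{weima}. The sampling step of our pruning bound is Maurey's \cite{pisier}.

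\textbf{Proof Checking:} Our checkers are variants of probabilistically checkable proofs of proximity, or assignment testers \cite{bghsv,dr}, and their ingredients are classical. The first uses the long code \cite{bgs} and self-correction \cite{blr}. The second uses routing and low-degree extensions in the manner of \cite{bfls,ps}, with the consistency argument of \cite{bs} for product codes. We give proofs because we need the prover to be a small circuit. Recent work \cite{anshu} connects such proofs with adversarial fault tolerance.

\textbf{Backups:} A computation followed by a test and a fallback is Randell's recovery block \cite{randell}. Dormant backups also occur in trained transformers, where they mislead importance scores \cite{hydra,gong}. Our construction exploits the same effect against $R(\theta)$.

\section{Setup and Main Results}

We consider functions $f:[0,1]^d\to\mathbb R$. Other boxes are handled by rescaling, and vector outputs coordinate by coordinate. We write
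\[
\|f\|_{C^\alpha}=\|f\|_\infty+\sup_{x\ne x'}\frac{|f(x)-f(x')|}{\|x-x'\|_2^{\alpha}}.
\]
The symbol $\lesssim$ hides a factor that depends on $\omega,\gamma,\delta$ and, for fixed values of these, is polynomial in $d$.

\subsection{Real-to-bin computation}

A circuit is made of AND, OR and NOT gates of fan-in at most two. It reads finitely many leading binary digits of each coordinate of $x$. It returns a signed binary integer, which is multiplied at no cost by a fixed real scale. The size counts all nodes, and the empty circuit computes $0$. Let $C(f,\epsilon)$ be the least size of a circuit within $\epsilon$ of $f$ in $L_\infty$, and let
\[
\|f\|_{M^\gamma}^\gamma=\sup_{\epsilon>0}\epsilon^\gamma C(f,\epsilon).
\]
Measuring the error in $L_2(\pi)$, for a probability measure $\pi$, gives the smaller quantity $\|f\|_{M^\gamma(L_2(\pi))}$. The depth-penalized version in \eqref{eq:old} is larger.

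\subsection{ResNet computation}

Write $\sigma(t)=\max(t,0)$ and $\bar z=(z,1)$. A ResNet starts from $z_0=W_{in}x$, applies the layers
\[
z_\ell=F_\ell(z_{\ell-1})=z_{\ell-1}+W_\ell\sigma(V_\ell\bar z_{\ell-1}),\qquad \ell=1,\dots,L,
\]
and returns $f_\theta(x)=W_{out}\bar z_L$. Depth, width and hidden dimension are arbitrary. Let $\Phi_\ell$ be the map from $z_\ell$ to the output. A positive diagonal matrix $D_\ell$ is \emph{admissible} if
\[
|\Phi_\ell(z)-\Phi_\ell(z')|\le\|D_\ell(z-z')\|_2\quad\text{for all }z,z'.
\]
Let $C_\ell$ be diagonal, with $C_{\ell,jj}$ the supremum of $|\bar z_{\ell,j}|$ over $x\in[0,1]^d$. With entrywise absolute values and entrywise $\ell_1$ norms, put
\[
r_0=\|D_0W_{in}\|_1,\qquad r_\ell=\big\|D_\ell|W_\ell||V_\ell|C_{\ell-1}\big\|_1,\qquad r_{L+1}=\|W_{out}C_L\|_1.
\]
The complexity of \cite{jacot} is
\begin{equation}\label{eq:R}
R(\theta)=\inf_D\Big(\sum_{\ell=0}^{L+1}r_\ell^{2/3}\Big)^{3/2}=\inf_{D,\lambda}\Big(\sum_{\ell=0}^{L+1}\frac{r_\ell^2}{\lambda_\ell^2}\Big)^{1/2},
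\end{equation}
where the $D_\ell$ are admissible and the $\lambda_\ell>0$ sum to one. The second equality is H\"older's inequality. One should think of $\lambda_\ell$ as the share of the error allotted to layer $\ell$.

Given $D$, $\lambda$ and $\eta\ge0$, an \emph{$\eta$-noisy pass} is a sequence
\[
z_0=W_{in}x+\xi_0,\qquad z_\ell=F_\ell(z_{\ell-1})+\xi_\ell,\qquad x\in[0,1]^d,\quad\|D_\ell\xi_\ell\|_2\le\lambda_\ell\eta.
\]
We define $R_\eta(\theta)$ by the last expression in \eqref{eq:R}, with the suprema in $C_\ell$ taken over all $\eta$-noisy passes. Thus $R=R_0\le R_\eta$. Let
\[
\cR_\eta(f,\epsilon)=\inf\{R_\eta(\theta):\|f_\theta-f\|_\infty\le\epsilon\}.
\]
Multiplying $W_{out}$ and every $D_\ell$ by $t>0$ shows that
\begin{equation}\label{eq:scale}
\cR_{t\eta}(tf,t\epsilon)=t\,\cR_\eta(f,\epsilon).
\end{equation}
The ResNet norm of \cite{jacot} is given by $\|f\|_{R^\omega}^\omega=\sup_\epsilon\epsilon^{\omega-1}\cR_0(f,\epsilon)$. By \eqref{eq:scale} it equals the first quantity below. The second is its noisy counterpart, defined for $\gamma\ge2\omega$:
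\begin{align*}
\|f\|_{R^\omega}&=\inf\{t>0:\cR_0(f/t,\epsilon)\le\epsilon^{1-\omega}\text{ for all }\epsilon>0\},\\
\|f\|_{R^{\omega,\gamma}}&=\inf\{t>0:\cR_{\eta(\epsilon)}(f/t,\epsilon)\le\epsilon^{1-\omega}\text{ for all }\epsilon>0\},\qquad\eta(\epsilon)=\epsilon^{1-\omega+\gamma/2}.
\end{align*}
In the basic case $\gamma=2\omega$ the noise equals the accuracy. Larger $\gamma$ means less noise.

\subsection{Sandwich bounds}

Our main result concerns the unmodified norm.

\begin{thm}\label{thm:main}
For all $\omega>1$,
\[
\tfrac15\|f\|_{C^{1/\omega}}\le\|f\|_{R^\omega}\lesssim\|f\|_{C^{1/\omega}}.
\]
Consequently, for uniform $\pi$ and $0<\gamma<d\omega$, the ratio $\|f\|_{M^\gamma(L_2(\pi))}/\|f\|_{R^\omega}$ is unbounded. In particular, the left inequality of \eqref{eq:old} fails whenever $d\ge3$ and $\delta<(d-2)\omega$.
\end{thm}

Our second result restores the link with circuits, with matching exponents.

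\begin{thm}\label{thm:noisy}
For all $\omega>1$, $\gamma\ge2\omega$ and $0<\delta<\gamma$,
\[
\|f\|_{M^{\gamma+\delta}}+\|f\|_{C^{1/\omega}}\lesssim\|f\|_{R^{\omega,\gamma}}\lesssim\|f\|_{M^{\gamma-\delta}}+\|f\|_{C^{1/\omega}}.
\]
\end{thm}

\begin{proof}[Structure of the proofs]
The H\"older lower bounds are Proposition \ref{prop:holder}, and the circuit lower bound comes from the pruning bound, Theorem \ref{thm:prune}. Both upper bounds come from the construction bound, Theorem \ref{thm:construct}. The unbounded ratio comes from Proposition \ref{prop:count}. The pieces are assembled at the end of Section \ref{sec:construct}.
\end{proof}

\emph{The gap in the earlier argument:} The pruning proof of \cite{jacot} replaces the layers by circuits one at a time, and clamps the activations to the box given by $C_\ell$ (Proposition 5 and Theorem 11 there). Clamping is harmless if the exact layer sends the \emph{approximate} activations into the box, but $C_\ell$ only records the exact ones. In our networks either of the two computations can be pruned, but not both, since pruning the first activates the second. The definition of $R_\eta$ supplies the missing hypothesis.

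\emph{Reading of the definition:} We take Lipschitz constants over the whole state space, which is the most demanding choice. Theorem \ref{thm:main} is unchanged if they are taken over any smaller set containing the true activations, because its lower bound uses only those.

\emph{No rate gap:} Let $f\in C^{1/\omega}$ have circuits of size $O(\epsilon^{-\gamma})$, with $\gamma\ge2\omega$. By Theorems \ref{thm:construct} and \ref{thm:prune}, every $\epsilon$-approximating ResNet that minimizes $R_{\eta(\epsilon)}$ up to a constant factor can be pruned to a circuit of error $3\epsilon$ and size $O(\epsilon^{-\gamma}\log^{O(1)}(1/\epsilon))$. This holds whatever the depth of the original circuits. The corresponding round trip in \eqref{eq:old} squares the size.

\section{Circuits and Checkers}

This section involves no networks. Section \ref{sec:count} recalls that H\"older functions can require large circuits. Section \ref{sec:check} shows that the output of any circuit can nevertheless be checked cheaply.

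\subsection{Basic Properties}\label{sec:count}

The following is the usual entropy argument.

\begin{prop}\label{prop:count}
For uniform $\pi$ and $0<\gamma<d\omega$, the quantity $\|f\|_{M^\gamma(L_2(\pi))}$ is unbounded on the unit ball of $C^{1/\omega}$.
\end{prop}

\begin{proof}
Constants here may depend on $d$. Cut the cube into $N=2^{md}$ dyadic cells $Q$. For signs $\varsigma_Q$, let $f_\varsigma(x)=\varsigma_Q2^{m-m/\omega}\dist(x,\partial Q)$ on $Q$. Then $\|f_\varsigma\|_{C^{1/\omega}}\le2$. By the Gilbert--Varshamov bound there are $2^{N/8}$ sign patterns that pairwise differ on at least $N/8$ cells. Their functions are $3\epsilon$-separated in $L_2(\pi)$ and have norm $O(\epsilon)$, for some $\epsilon\asymp2^{-m/\omega}$.

The multiples of one fixed function come within $\epsilon$ of only $O(1)$ of them. Up to the scale, there are $2^{O(T\log T)}$ circuits of size at most $T$. Hence some $f_\varsigma$ needs size $T=\Omega(N/\log N)$, and $\epsilon^\gamma T\to\infty$ as $m\to\infty$.
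\end{proof}

Leaving input nodes uncounted would change nothing. By averaging, the digits beyond position $2m$ can be frozen at a cost of $o(\epsilon)$ in the error.

\subsection{Checkers}\label{sec:check}

A \emph{checker} for $g:\{0,1\}^n\to\{0,1\}$ has two parts. The first is a NAND circuit that maps $\beta$ to $g(\beta)$ and a bit string $\Pi(\beta)$. The second is a finite family of clauses $\varphi$ with weights $\mu_\varphi\ge0$, each an OR of at most four literals in variables $(\beta,y,\Pi)$. We require that:
\begin{enumerate}
\item $(\beta,g(\beta),\Pi(\beta))$ satisfies every clause;
\item if $y\ne g(\beta)$ then, for every $\Pi$, the clauses violated by $(\beta,y,\Pi)$ have total weight at least $1$.
\end{enumerate}
The \emph{size} $P$ is the number of gates plus the number of clauses. The \emph{weight} is $\mu=\sum_\varphi\mu_\varphi\ge1$.

\begin{prop}\label{prop:long}
Every $g:\{0,1\}^n\to\{0,1\}$ has a checker of weight at most $16(2n+1)$.
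\end{prop}

\begin{proof}
Take a variable $\Pi_h$ for each $1\le j\le n$ and each $h:\{0,1\}^j\to\{0,1\}$, with intended value $h(\beta_1,\dots,\beta_j)$. For $j=0$, let $\Pi_h$ denote the constant $h$. For each $j\geq 1$, spread a weight $2$ evenly over the constraints $\Pi_h=\Pi_{h(\cdot,\beta_j)}$. Spread a further weight $1$ evenly over the constraints $y=\Pi_h\oplus\Pi_{h\oplus g}$, where $h$ has $n$ variables.

Let $\epsilon_j$ and $\epsilon_*$ be the violated fractions of these families. Let $\delta_j$ be the fraction of variables of level $j$ that differ from their intended value. If $h$ is uniform then so is $h(\cdot,\beta_j)$, so $\delta_j\le\delta_{j-1}+\epsilon_j$, with $\delta_0=0$. If $y\neq g(\beta)$, every satisfied constraint of the last family contains a wrong variable. Therefore
\[
1\le\epsilon_*+2\delta_n\le\epsilon_*+2\textstyle\sum_j\epsilon_j,
\]
and the right side is the violated weight. Each constraint involves at most four bits. We replace it by at most $16$ clauses, each with the weight of the constraint.
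\end{proof}

This checker is enormous. When $g$ has a small circuit, a small weight can be had together with a nearly linear size. We use two standard facts. Every permutation of $\F_2^r$ is a product of $2r-1$ permutations, each moving points only along a single basis direction \cite{benes}. Over a field with $q$ elements, $q$ a power of two, the following operations on univariate polynomials of degree less than $q$ have circuits of size $q\log^{O(1)}q$: evaluation and interpolation at fixed points, and division by a fixed monic polynomial \cite[Chapters 8--10]{gg}.

\begin{prop}\label{prop:short}
Fix an integer $c\ge2$. If $g:\{0,1\}^n\to\{0,1\}$ has a circuit of size $S\ge n$, then it has a checker with $P\le\Lambda S$ and $\mu\le\Lambda S^{1/c}$, where $\Lambda=O_c\big((n+\log S)^{O(1)}\big)$.
\end{prop}

\begin{proof}
\textbf{1. Identities.} Rewrite the circuit with NAND gates. Let $k\asymp S^{1/c}$ be a sufficiently large power of two. Let $\F$ be the field whose order $q$ is the least power of two with $q\ge8c^2k$, and let $H\subset\F$ be an $\F_2$-subspace of size $k$. Fix an $\F_2$-basis $e_1,e_2,\dots$ of $H^c$, and call the points of $H^c$ slots.

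Give each gate three slots $u,u+e_1,u+e_2$, for its output and its two inputs. Give one slot to each of $\beta_1,\dots,\beta_n,y$. All these slots are distinct. Let $\tau$ be a permutation whose cycles are the sets of slots carrying the same wire, where $y$ belongs to the output wire and unused slots are fixed. Write $\tau=\tau_1\circ\dots\circ\tau_J$, with $J=O_c(\log k)$ and $\tau_t(u)\in\{u,u+e_{i(t)}\}$.

Let $M_0$ be the table of wire values and $M_t=M_{t-1}\circ\tau_t$. The following expressions vanish on $H^c$:
\begin{gather*}
s(u)\big(M_0(u)+1+M_0(u+e_1)M_0(u+e_2)\big),\\
M_t(u)+(1+s_t(u))M_{t-1}(u)+s_t(u)M_{t-1}(u+e_{i(t)})\qquad(1\le t\le J),\\
M_J(u)+M_0(u),\qquad\quad s_z(u)(M_0(u)+z)\qquad(z=\beta_1,\dots,\beta_n,y).
\end{gather*}
Here $s$, $s_t$ and $s_z$ are the fixed indicators of the gate outputs, of the slots moved by $\tau_t$, and of the slot of $z$. Conversely, suppose that some $\F$-valued tables make these expressions vanish. Then $M_0\circ\tau=M_0$, and induction along the circuit gives $y=g(\beta)$.

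Extend the tables and indicators to polynomials of degree less than $k$ in each variable. Each expression $E$ becomes a polynomial that vanishes on $H^c$. Successive division by $Z(X_i)=\prod_{h\in H}(X_i-h)$ gives an identity
\begin{equation}\label{eq:null}
E=\textstyle\sum_{i=1}^cZ(X_i)\,U_{E,i},
\end{equation}
where the $U_{E,i}$ have individual degrees less than $3k$.

\textbf{2. Tests.} The string $\Pi$ lists tables of values on $\F^c$ for all the $M_t$ and $U_{E,i}$. For each table and each axis-parallel line, we test that the restriction has degree less than $3k$. For each $E$ and each line in the first direction, we test that \eqref{eq:null} holds at all points of the line. We claim that if fewer than $k^{c-1}$ tests fail, then $y=g(\beta)$.

Fix one table. Call an axis-parallel line good if it passes the degree test. Call an axis-parallel flat of dimension $j\ge2$ good if each of its $j$ families of parallel hyperplanes has at most $k$ members that are not good. A flat that is not good contains at least $k^{j-1}$ failing lines, so $\F^c$ is good.

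We attach to each good flat $F$ a polynomial $p_F$ of individual degrees less than $3k$. On a line it is given by the table. In dimension $j\ge2$ it will restrict to $p_{F'}$ on every good hyperplane $F'$ of $F$. To construct it by induction, we first show that $p_{F_1}=p_{F_2}$ on $F_1\cap F_2$ for any two non-parallel good hyperplanes of $F$. For $j=2$, both equal the table at this point. For $j\ge3$, a third family has at least $q-3k\ge3k$ members $F_3$ such that $F_3$, $F_1\cap F_3$ and $F_2\cap F_3$ are good. Then $p_{F_1}=p_{F_3}=p_{F_2}$ on $F_1\cap F_2\cap F_3$, and agreement on $3k$ parallel slices forces agreement on $F_1\cap F_2$.

Now interpolate $p_F$ from $3k$ good hyperplanes of the first family. It matches each good hyperplane of the other families on $3k$ slices, hence entirely. For the same reason it then matches every good hyperplane of the first family.

Fixing coordinates one at a time shows that the table differs from $p_{\F^c}$ on at most a fraction $ck/q$ of the points. An identity \eqref{eq:null} reads at most $c+3$ table entries, at fixed translates of the point, and it fails on at most a fraction $k/q$ of the points. After replacing all tables by their polynomials, it therefore holds outside a fraction $(c^2+3c+1)k/q$. Its total degree is less than $7ck$, and $(c^2+10c+1)k<q$. By the Schwartz--Zippel lemma it holds identically. Restricting to $H^c$ proves the claim.

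\textbf{3. Clauses.} There are $O_c(k^{c-1}(n+\log k))$ tests, each a circuit of size $q\log^{O(1)}q$. Append the values of all their gates to $\Pi$. For each test, take the clauses saying that every gate is correct and that the test accepts, each with weight $k^{1-c}$. A failing test violates one of its own clauses, whatever values its gates are given. This proves property 2 and the bound on $\mu$. The intended $\Pi$ is computed from the wire values by pointwise operations, by univariate interpolation, division and evaluation along lines, and by running the tests. This gives the bound on $P$.
\end{proof}

\section{ResNets as Self-Checking Programs}

Section \ref{sec:basic} proves the H\"older lower bound and introduces a convenient way to describe ResNets. Section \ref{sec:prune} turns networks into circuits, and Section \ref{sec:construct} turns checkers into networks.

\subsection{Basic Properties}\label{sec:basic}

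The first statement is essentially part of \cite[Proposition 10]{jacot}.

\begin{prop}\label{prop:holder}
We have $\|f_\theta\|_\infty\le R(\theta)$ and $|f_\theta(x)-f_\theta(x')|\le R(\theta)\|x-x'\|_\infty$. Moreover, $\frac15\|f\|_{C^{1/\omega}}\le\|f\|_{R^\omega}\le\|f\|_{R^{\omega,\gamma}}$.
\end{prop}

\begin{proof}
The first two bounds follow from $|f_\theta|\le r_{L+1}$ and $\|D_0W_{in}(x-x')\|_2\le r_0\|x-x'\|_\infty$. If $\cR_0(f,\epsilon)\le\epsilon^{1-\omega}$ for all $\epsilon$, then $\|f\|_\infty\le2$ and $|f(x)-f(x')|\le2\epsilon+\epsilon^{1-\omega}\|x-x'\|_2$. Take $\epsilon=\|x-x'\|_2^{1/\omega}$. The last inequality holds because $R\le R_\eta$.
\end{proof}

A \emph{program} has an input $u_0=x\in\mathbb R^d$ and real registers $u_1,\dots,u_L$. Instruction $i$ sets
\[
u_i=\sum_aw_a\,\sigma\Big(v_{a}+\sum_zv_{az}z\Big),
\]
where $z$ ranges over the input coordinates and the earlier registers. The output is a linear combination of registers. A single instruction can compute an affine function, a minimum or maximum of two affine functions, or the clamp $[t]=\sigma(t)-\sigma(t-1)\in[0,1]$ of an affine function.

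Each instruction comes with a \emph{noise level} $\nu_i>0$ of our choosing. A \emph{noisy run} starts from any $x\in[-1,2]^d$ and adds an arbitrary error of size at most $\nu_i$ to each $u_i$ when it is written. Let $c(z)$ be the supremum of $|z|$ over noisy runs. We attach two numbers to each instruction:
\begin{itemize}
\item its \emph{load} $h_i=\sum_a|w_a|\big(|v_a|+\sum_z|v_{az}|c(z)\big)$;
\item its \emph{sensitivity} $\kappa_i$, the largest Lipschitz constant of the output as a function of $u_i$, when $u_0,\dots,u_{i-1}$ are held at arbitrary values and the later instructions are executed exactly.
\end{itemize}
For the input, put $h_0=d$ and $\nu_0=1$, and let $\kappa_0$ be the Euclidean Lipschitz constant of the whole program. For the output $\sum_i t_iu_i$, put $h_{L+1}=\sum_i|t_i|c(u_i)$ and $\kappa_{L+1}=1$. The two costs of the program are
\[
A=\Big(\sum_{i=0}^{L+1}(\kappa_ih_i)^{2/3}\Big)^{3/2},\qquad B=\sum_{i=0}^L(h_i/\nu_i)^2.
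\]
If several programs are run on disjoint registers and their outputs are combined with coefficients $t_j$, the definitions give
\begin{equation}\label{eq:sum}
A^{2/3}\le\textstyle\sum_j(|t_j|A_j)^{2/3},\qquad B\le\sum_jB_j.
\end{equation}

\begin{prop}\label{prop:program}
Every program is computed by a ResNet with $R_\eta(\theta)\le2A+\eta\sqrt B$ for all $\eta\ge0$.
\end{prop}

\begin{proof}
The state is $(u_0,\dots,u_L)$, initialized to $(x,0,\dots,0)$. Layer $i$ adds to the coordinate $u_i$ the right side of instruction $i$, together with the term $\sigma(-u_i)-\sigma(u_i)$, which erases its previous content. Hence, on the whole state space, $\Phi_i$ is $\kappa_i$-Lipschitz in $u_i$.

Fix $\lambda$ and a large number $H$. Let $D_i$ have the entry $2\kappa_i+\lambda_i\eta/\nu_i+1/H$ on $u_i$, and the entry $H$ elsewhere. Suppose $H\ge2\operatorname{Lip}(\Phi_i)$. A displacement $\Delta$, with component $\Delta'$ along $u_i$ and $\Delta''$ elsewhere, changes $\Phi_i$ by at most
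\[
\kappa_i\|\Delta'\|_2+\operatorname{Lip}(\Phi_i)\|\Delta''\|_2\le\|D_i\Delta\|_2 .
\]
So $D_i$ is admissible.

In an $\eta$-noisy pass, $\xi_i$ moves $u_i$ by at most $\nu_i$ and the other coordinates by at most $\eta/H$. The layers are fixed Lipschitz maps. The pass therefore stays within $O(1/H)$ of a noisy run in which unwritten registers are zero, with a constant that depends only on the network and on $\eta$. In particular, the cost of the erasing neurons tends to zero. Since layer $i$ writes only to $u_i$,
\[
\limsup_{H\to\infty}r_i\le(2\kappa_i+\lambda_i\eta/\nu_i)h_i\quad(0\le i\le L),\qquad\limsup_{H\to\infty}r_{L+1}\le h_{L+1}.
\]
The triangle inequality gives $R_\eta(\theta)\le2\big(\sum_i(\kappa_ih_i/\lambda_i)^2\big)^{1/2}+\eta\sqrt B$. Optimize over $\lambda$ as in \eqref{eq:R}.
\end{proof}

\subsection{Pruning Bound}\label{sec:prune}

\begin{thm}\label{thm:prune}
Let $\eta>0$ and $\rho\ge2$. If $R_\eta(\theta)\le\rho\eta$, then $C(f_\theta,2\eta)\lesssim\rho^2\log^7\rho$.
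\end{thm}

\begin{proof}
Let $\Gamma$ be the grid of points with $\lceil\log_2\rho\rceil$ binary digits per coordinate. By Proposition \ref{prop:holder}, truncating $x$ to $\Gamma$ changes $f_\theta$ by at most $\eta$. It remains to approximate $f_\theta$ within $\eta$ on $\Gamma$.

Put $\Lambda=\log(2|\Gamma|)=O(d\log\rho)$. We use the following form of Maurey's argument. Let $(Y_x)_{x\in\Gamma}$ be jointly distributed random vectors in a Euclidean unit ball, and let $0<\tau\le1$. Then there are $O(\Lambda/\tau^2)$ outcomes whose average is within $\tau$ of $\mathbb EY_x$ for every $x$. Indeed, with $m$ independent samples the expected distance is at most $m^{-1/2}$. By McDiarmid's inequality, it exceeds this by $t$ with probability at most $e^{-mt^2/2}$, and a union bound concludes.

Choose $D,\lambda$ with $\sum(r_\ell/\lambda_\ell)^2\le4\rho^2\eta^2$. We regard the input map as a layer $0$ that adds $W_{in}\sigma(x)$ to the zero state, with activation bound $1$ on each $x_j$. We regard the readout as a layer $L+1$ that adds $W_{out}(\sigma(\bar z)-\sigma(-\bar z))$ to a fresh zero coordinate, with $D_{L+1}=1$. This doubles $r_{L+1}$. With $\eta_\ell=\lambda_\ell\eta$ and $\rho_\ell=r_\ell/\eta_\ell$, we then have $\sum\rho_\ell^2\le16\rho^2$.

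We construct states $z_\ell(x)$ for $x\in\Gamma$, layer by layer, with an error of at most $\eta_\ell$ in the norm $\|D_\ell\cdot\|_2$ at layer $\ell$. These states form a noisy pass. They therefore obey the bounds $C_\ell$, and this is where we need $R_\eta$ in place of $R$. By admissibility and telescoping, the last coordinate ends within $\sum\eta_\ell=\eta$ of $f_\theta(x)$.

\textbf{1. Sparse layers.} Consider layer $\ell$, with incoming states $z=z_{\ell-1}(x)$ and increment $\Delta(z)=W\sigma(V\bar z)$. Write $D_k$ and $C_j$ for the diagonal entries of $D=D_\ell$ and $C=C_{\ell-1}$. For each non-zero row $V_i$, the function $a_i(z)=V_i\bar z/\|V_iC\|_1$ is a convex combination of the \emph{terms} $\pm\bar z_j/C_j\in[-1,1]$. Draw $(k,i)$ with probability $D_k|W_{ki}|\,\|V_iC\|_1/r_\ell$. With $e_k$ the standard basis,
\[
D\Delta(z)=r_\ell\,\mathbb E\big[\operatorname{sign}(W_{ki})\,\sigma(a_i(z))\,e_k\big].
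\]
Since $\|D\Delta(z)\|_2\le r_\ell$, we may drop the layer if $\rho_\ell\le1$.

Otherwise let $T=\lceil\log_2(4\rho_\ell)\rceil$ and $a_{i,0}=0$. For $1\le t\le T$, choose an average $a_{i,t}$ of $O(\Lambda4^t)$ terms that is within $2^{-t}$ of $a_i$ on all incoming states. Replacing $a_i$ by $a_{i,T}$ causes an error of at most $\eta_\ell/4$. Now write
\[
\sigma(a_{i,T})=\textstyle\sum_{t=1}^T\big(\sigma(a_{i,t})-\sigma(a_{i,t-1})\big).
\]
The $t$-th difference is at most $3\cdot2^{-t}$ in absolute value. Its contribution to the expectation is thus matched within $1/(4T\rho_\ell)$ by an average over $O(\Lambda T^2\rho_\ell^24^{-t})$ pairs $(k,i)$. We obtain a map $\tilde\Delta$ with $O(\Lambda^2T^3\rho_\ell^2)$ terms such that $\|D(\tilde\Delta-\Delta)\|_2\le\eta_\ell/2$ on all incoming states.

The number of terms in all layers together is therefore at most some $N\lesssim\rho^2\log^5\rho$, which can be fixed in advance. We take $N$ larger than a suitable absolute constant and than every $4T\rho_\ell$.

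\textbf{2. Finite precision.} The scales $D_k$ and $C_j$ are arbitrary, so rounding needs some care. For each coordinate, the circuit stores an approximation $\hat z_k$ of the current state $z_k$. It is an integer of $O(\log N)$ bits times a real unit that does not depend on $x$. We maintain
\begin{equation}\label{eq:inv}
|\hat z_k-z_k|\le N^{-5}M_k,\qquad M_k=\max_{x\in\Gamma}|z_k(x)|.
\end{equation}
Coordinates start at $\hat z_k=z_k=0$, and the input and the constant $1$ are known exactly. Coordinates to which $\tilde\Delta$ does not write are left untouched.

Suppose $\tilde\Delta$ writes to $k$, and put $\zeta=\eta_\ell/(2ND_k)$. Both $|\tilde\Delta_k|$ and its sup-norm Lipschitz constant as a function of the terms are at most $2Tr_\ell/D_k\le N^2\zeta$. Since $M_j\le C_j$, the stored values determine the terms within $N^{-5}$. So the circuit can compute a number $\hat\Delta_k$ within $\zeta/4$ of $\tilde\Delta_k(z)$. There are two cases, and the choice between them does not depend on $x$.
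\begin{itemize}
\item If $M_k\le N^4\zeta$, then $|\hat z_k-z_k|\le\zeta/4$. The circuit computes a multiple of $\zeta/4$ within $\zeta/4$ of $\hat z_k+\hat\Delta_k$. We define both the new $z_k$ and the new $\hat z_k$ to be this number.
\item If $M_k>N^4\zeta$, we define the new $z_k$ to be $z_k+\hat\Delta_k$. The circuit stores a multiple of $N^{-7}M_k$ within $N^{-7}M_k$ of $\hat z_k+\hat\Delta_k$. As $|\hat\Delta_k|\le2N^{-2}M_k$, the new maximum is at least $(1-2N^{-2})M_k$.
\end{itemize}
A relative storage error $\tau$ thus becomes $0$ in the first case, and at most $(\tau+N^{-7})/(1-2N^{-2})$ in the second. A coordinate is written at most $N$ times, so $\tau\le2N^{-6}$ throughout, and \eqref{eq:inv} holds.

In both cases the new $z_k$ is within $\zeta$ of $z_k+\tilde\Delta_k(z)$. At most $N$ coordinates are written, so this adds at most $\eta_\ell/2$ to the error of the layer, as required.

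Each operation above is an addition, a ReLU, or an approximate multiplication by a fixed real number. In the appropriate units, its operands and result are at most $N^{O(1)}$ and are needed to precision $N^{-O(1)}$. There are $O(N)$ operations, so $O(N\log^2N)$ nodes suffice. The output coordinate is written at most once, starting from $M_k=0$, so it is stored exactly.
\end{proof}

\subsection{Construction Bound}\label{sec:construct}

For $g:\{0,1\}^n\to\{0,1\}$, $b\in\mathbb R^n$ and $w\in\mathbb R$, define
\[
G_g(b,w)=g(\beta)\,\big[\min(w,|b_1|-2,\dots,|b_n|-2)\big],\qquad\beta_j=1_{\{b_j>0\}}.
\]
This function is $1$-Lipschitz for the sup norm. That is clear for two points with the same $\beta$. If they differ in $\beta_j$, then both values lie between $0$ and $|b_j-b_j'|$.

The next proposition is the main step. It computes $G_g$ with a first cost that depends on the weight of a checker and not on its size.

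\begin{prop}\label{prop:gadget}
Let $g$ have a checker of size $P$ and weight $\mu$. Suppose a program has registers $b_1,\dots,b_n,w$ that are bounded by $4$ in all noisy runs. We can append instructions that read only these registers and each other, and that output exactly $G_g(b,w)$ for all real $b,w$. The new instructions satisfy
\[
\sum_i(\kappa_ih_i)^{2/3}=O(n\mu^{2/3}),\qquad\sum_i(h_i/\nu_i)^2=O\big(n^3(P+\mu^2)\big).
\]
\end{prop}

\begin{proof}
The noise level is $\nu=1/(32n)$ unless stated otherwise. Let $I\ge3$ be the least integer for which $\nu'=2^{-I-1}\le1/(8P^2)$. We append four blocks, in this order.

\emph{Prover.} Write the registers $[b_j]$. Run the circuit of the checker on them, computing a NAND of $u,u'$ as $[5-3u-3u']$. Call the resulting registers $y$ and $\Pi$.

\emph{Verifier.} Write fresh copies $q_j=[b_j]$. Let $\chi(u)=\sigma(32\dist(u,\{0,1\})-1)$, which is a fixed combination of ReLUs. It vanishes within $1/32$ of a bit, and is at least $1$ at distance $1/16$ or more from both bits. Read each literal $l$ as $u$ or $1-u$ for a register $u$ among $(q,y,\Pi)$. In a single instruction, write
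\[
e=\chi(y)+\sum_\varphi\mu_\varphi\Big(4\sigma\Big(\frac12-\sum_{l\in\varphi}l\Big)+\sum_{l\in\varphi}\chi(l)\Big).
\]
Then compute $t=\min_j|b_j|$, using $n$ absolute values and $n-1$ minima, and write $a=\min(e,t-1)$.

\emph{Backup.} We run the circuit again, representing each wire by two rails $(u^+,u^-)$. The rails of input $j$ start as $\min(a,q_j)$ and $\min(a,1-q_j)$. Each then goes through the damping steps $u\mapsto\sigma(u-2^{-i})$, with noise level $2^{-i-1}$, for $i=3,\dots,I$. A NAND of $(u^+,u^-)$ and $(v^+,v^-)$ is
\[
\big(\sigma(\max(u^-,v^-)-2\nu'),\ \sigma(\min(u^+,v^+)-2\nu')\big).
\]
It takes four instructions, each with noise level $\nu'$. Let $(o^+,o^-)$ be the rails of the wire that computes $g$.

\emph{Output.} Write $\hat y=[3y-1]$ and $y'=[\hat y+2o^+-2o^-]$. With three more instructions, output $\min(y',[\min(w,t-2)])$.

\textbf{1. The prover has no effect.} Give the registers of the prover arbitrary real values, and execute the other blocks exactly. We claim that the output is $G_g(b,w)$. If $t\le2$, both are zero. Suppose $t>2$, so that $q=\beta$ and $a\ge0$. We must show that $y'=g(\beta)$.

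Call the rail $u^+$ live if its wire has value $1$ on input $\beta$, and call $u^-$ live otherwise. By induction, live rails are non-negative and all other rails are zero. If $e\ge1$, the live input rails start at $1$. Damping removes at most $1/4$ and the gates remove at most $2P\nu'\le1/4$. The live output rail is then at least $1/2$, so $y'=g(\beta)$ for every $\hat y\in[0,1]$.

If $e<1$, then $y$ is within $1/16$ of a bit. Round $y$ and $\Pi$ to the nearest bits. A clause violated by the rounded values contributes at least $\mu_\varphi$ to $e$: either one of its literals has $\chi(l)\ge1$, or all of them are at most $1/16$ and their sum is at most $1/4$. The violated weight is therefore less than $1$. Hence $y$ rounds to $g(\beta)$, and $\hat y=g(\beta)$. The term $2o^+-2o^-$ is non-negative if $g(\beta)=1$ and non-positive otherwise, so again $y'=g(\beta)$.

This proves the claim, and shows that every instruction of the prover has sensitivity zero.

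\textbf{2. The backup stays small.} Consider a noisy run. If all $|b_j|\ge1$, then by induction the prover's registers and the $q_j$ are within $\nu$ of their intended bits. All clauses are satisfied by these bits, so $e\le\nu$. If some $|b_j|<1$, then $t-1\le n\nu$. In both cases $a\le2/32$, and the input rails start below $1/8$.

Each damping step therefore returns zero before its own noise is added, and its register is at most $2^{-i-1}$ in absolute value. Likewise, the registers of the backup gates are at most $2\nu'$ in absolute value, and their output rails at most $\nu'$. Among the remaining registers, $e$ is $O(\mu)$ and all others are $O(1)$.

\textbf{3. Costs.} Every instruction after $e$ is $1$-Lipschitz for the sup norm, with two exceptions: $\hat y$ reads only the prover, and $y'$ is $5$-Lipschitz. So all sensitivities from $e$ onwards are at most $5$. The instruction $e$ is $O(\mu)$-Lipschitz in each $q_j$. Up to absolute constants, we have the following upper bounds.
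\[
\begin{array}{l|cccc}
&\text{number}&\kappa_i&h_i&h_i/\nu_i\\\hline
\text{prover}&n+P&0&1&n\\
q_j&n&\mu&1&n\\
e\text{ and }a&1&1&\mu&n\mu\\
\text{damping step }i&n&1&2^{-i}&1\\
\text{backup gates}&P&1&\nu'&1\\
\text{all others}&n&1&1&n
\end{array}
\]
Both estimates follow by summing, since $P\nu'^{2/3}\le1$ and $I=O(1+\log P)$.
\end{proof}

It remains to feed real inputs into $G_g$ without losing a logarithm. We extract bits by repeated folding, as in \cite{telgarsky}. We avoid cell boundaries by using $d+1$ shifted grids, a device that goes back to Kolmogorov's superposition theorem.

\begin{thm}\label{thm:construct}
Let $\omega>1$, $\|f\|_{C^{1/\omega}}\le1$ and $0<\epsilon\le1$.
\begin{enumerate}
\item We have $\cR_0(f,\epsilon)\lesssim\epsilon^{1-\omega}$.
\item If also $\|f\|_{M^\gamma}\le1$ for some $\gamma>0$, then for all $0\le\eta\le\epsilon$,
\[
\cR_\eta(f,\epsilon)\lesssim\epsilon^{1-\omega}+\eta\sqrt{C(f,\epsilon/6)}\,\log_2^{O(1)}(2/\epsilon).
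\]
\end{enumerate}
\end{thm}

\begin{proof}
\textbf{1. Reading the input.} Fix a level $k\ge0$. Let $Q\in\{d+1,d+2\}$ be odd, and put
\[
m=\lceil\omega k+\log_2(2\sqrt d)\rceil,\qquad K=6Q2^m\lesssim2^{\omega k}.
\]
For each shift $s\in\{0,\dots,d\}$ and each coordinate $i$, define
\[
v_0=x_i-s/Q,\qquad v_j=\max(2^{-j}-|v_{j-1}|,-2^{-j})\quad(1\le j\le m).
\]
For $0\le j\le m$, let $b_{k,s,i,j}$ be $Kv_j$ clamped to $[-3,3]$, and set $\psi_{k,s}=[\min_{i,j}|b_{k,s,i,j}|-2]$.

For $x\in[0,1]^d$, induction gives $v_j=2^{-j}-|v_{j-1}|$ and $|v_j|\le2^{-j}$. In particular $v_j\in\pm v_0+2^{-m}\mathbb Z$, so $|v_j|\ge\dist(x_i,s/Q+2^{-m}\mathbb Z)$. Because $Q$ is odd, the $d+1$ grids $s/Q+2^{-m}\mathbb Z$ are at mutual distance at least $2^{-m}/Q$. Each $x_i$ is thus closer than $2^{-m}/(2Q)$ to at most one of them. Some shift is excluded by no coordinate, and so
\begin{equation}\label{eq:cover}
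\max_s\psi_{k,s}=1\quad\text{on }[0,1]^d.
\end{equation}

The bits $1_{\{b_{k,s,i,j}>0\}}$ give the signs in $v_{j-1}=\pm(2^{-j}-v_j)$. Running this recursion backwards from $0$ in place of $v_m$ recovers $v_0$ within $2^{-m}$. From the bits of any one shift $s$, a circuit of size $(dm)^{O(1)}$ can therefore compute a point $\hat x\in[0,1)^d$, with $m$ digits per coordinate, such that $\|\hat x-x\|_\infty\le2\cdot2^{-m}$. By the choice of $m$, $|f(\hat x)-f(x)|\le2^{-k}$.

Let $a_{k,s}$ be an integer, determined by these bits, with $|a_{k,s}-2^kf(\hat x)|\le2$. We take $a_{0,s}=0$. In part 1, any such choice will do. In part 2, we run on $\hat x$ an optimal circuit of accuracy $2^{-k}$ and rescale its output. That output is at most $2$ in absolute value, so only $O(k)$ of its bits matter, and rescaling takes $k^{O(1)}$ gates. In both cases,
\begin{equation}\label{eq:a}
|2^{-k}a_{k,s}-f(x)|\le3\cdot2^{-k}\quad\text{for all }s\text{ and all }x\in[0,1]^d.
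\end{equation}

\textbf{2. Telescoping.} Let $\Psi_{k,s}=\max_{s'\le s}\psi_{k,s'}$ and $\Psi_{k,-1}=0$. By \eqref{eq:cover}, the intervals $I_{k,s}$ from $\Psi_{k,s-1}$ to $\Psi_{k,s}$ tile $[0,1]$, and their lengths satisfy $|I_{k,s}|\le\psi_{k,s}$. Put $f_k=2^{-k}\sum_s|I_{k,s}|a_{k,s}$. Then $f_0=0$, and $\|f_k-f\|_\infty\le3\cdot2^{-k}$ by \eqref{eq:a}. For $k\ge1$,
\[
f_k-f_{k-1}=2^{-k}\sum_{s,s'}w_{s,s'}\,(a_{k,s}-2a_{k-1,s'}),
\]
where
\[
w_{s,s'}=|I_{k,s}\cap I_{k-1,s'}|=\sigma\big(\min(\Psi_{k,s},\Psi_{k-1,s'})-\max(\Psi_{k,s-1},\Psi_{k-1,s'-1})\big).
\]
By \eqref{eq:a}, the integer $a=a_{k,s}-2a_{k-1,s'}$ has $|a|\le9$. It thus equals $\sum_{t=1}^9(1_{\{a\ge t\}}-1_{\{a\le-t\}})$.

Each of these indicators is a Boolean function $g$ of the signs of $b=(b_{k,s,\cdot,\cdot},b_{k-1,s',\cdot,\cdot})$, a vector with $n\lesssim k$ entries. Since $0\le w_{s,s'}\le\min(\psi_{k,s},\psi_{k-1,s'})$, we have $w_{s,s'}\,g(\beta)=G_g(b,w_{s,s'})$. Call this function of $x$ an \emph{atom} of level $k$. We have shown that $f_k-f_{k-1}$ is a sum of $18(d+1)^2$ atoms with coefficients $\pm2^{-k}$.

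\textbf{3. Cost of an atom.} Each atom gets its own program. First it writes all the $v_j$ of levels $k$ and $k-1$, with noise levels $2^{-j}$. For $j\geq1$ it uses the instruction
\[
v_j=2^{-j}-\sigma(v_{j-1})-\sigma(-v_{j-1})+\sigma(v_{j-1}-2^{1-j})+\sigma(-v_{j-1}-2^{1-j}),
\]
whose exact value always lies in $[-2^{-j},2^{-j}]$. So $v_j$ is $O(2^{-j})$ in noisy runs, and its load is $O(2^{-j})$. Next it writes all the registers $b$, with noise level $1$ and loads $O(K2^{-j})$. It then computes $w=w_{s,s'}$ by $N=O(d^2m)$ instructions, with noise level $1/N$ and load $O(1)$. These are $1$-Lipschitz for the sup norm, except the last, which is $2$-Lipschitz. Hence $b$ and $w$ are bounded by $4$ in noisy runs, and we can finish with Proposition \ref{prop:gadget}.

Since $G_g$ is $1$-Lipschitz, the registers $b$ and the $N$ registers that follow have sensitivity at most $2$. The folding maps are $1$-Lipschitz, so the input and the $v_j$ have sensitivity at most $2K$. Thus $v_j$ and its register $b$ both have $\kappa h=O(K2^{-j})$ and $h/\nu=O(K2^{-j})$, and the sums over $j$ are geometric. If $g$ has a checker of size $P$ and weight $\mu$, the atom has
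\begin{equation}\label{eq:atom}
A\lesssim2^{\omega k}+k^{3/2}\mu,\qquad B\lesssim4^{\omega k}+k^3(P+\mu^2).
\end{equation}

\textbf{4. Summing the levels.} In part 1, Proposition \ref{prop:long} gives $\mu\lesssim k$. In part 2, $g$ has a circuit of size $\lesssim C(f,2^{-k})+k^{O(1)}$, and $C(f,2^{-k})\le2^{\gamma k}$. Proposition \ref{prop:short} with $c=\max(2,\lceil\gamma\rceil)$ then gives
\[
\mu\lesssim k^{O(1)}2^k,\qquad P\lesssim k^{O(1)}\big(1+C(f,2^{-k})\big).
\]
As $\omega>1$, the terms in \eqref{eq:atom} that contain $\mu$ are absorbed by $2^{\omega k}$ and $4^{\omega k}$ in both parts.

Let $\bar k$ be the least integer with $3\cdot2^{-\bar k}\le\epsilon$, so that $2^{-\bar k}>\epsilon/6$. By \eqref{eq:sum}, the function $f_{\bar k}$ has a program with
\[
A\lesssim\Big(\sum_{k=1}^{\bar k}2^{\frac23(\omega-1)k}\Big)^{3/2}\lesssim\epsilon^{1-\omega}.
\]
In part 2, this program also has $B\lesssim\epsilon^{-2\omega}+C(f,\epsilon/6)\log_2^{O(1)}(2/\epsilon)$. Proposition \ref{prop:program} concludes, since $\eta\epsilon^{-\omega}\le\epsilon^{1-\omega}$.
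\end{proof}

Theorem \ref{thm:main} does not rely on the huge size of the long code, which only serves to keep the constant polynomial in $d$. By table lookup, every $f\in C^{1/\omega}$ has a finite $M^\gamma$ norm for $\gamma>d\omega$. Counting weights in part 2 then shows that $R(\theta)=O(\epsilon^{1-\omega})$ is reached by networks of size polynomial in $1/\epsilon$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound is Proposition \ref{prop:holder}. For the upper bound, assume by homogeneity that $\|f\|_{C^{1/\omega}}\le1$. Use part 1 of Theorem \ref{thm:construct} for $\epsilon\le1$, and the zero network for $\epsilon>1$. The consequence follows from Proposition \ref{prop:count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noisy}]
(LHS) The H\"older term is bounded by Proposition \ref{prop:holder}. For the circuit term, assume by homogeneity that $\cR_{\eta(\epsilon)}(f,\epsilon)\le\epsilon^{1-\omega}$ for all $\epsilon$. Then $\|f\|_\infty\le2$, so $C(f,3\epsilon)=0$ for $\epsilon>1$. For $\epsilon\le1$ we have $\eta(\epsilon)\le\epsilon$, and Theorem \ref{thm:prune} applies to an $\epsilon$-approximating network with $\rho=2\epsilon^{-\gamma/2}$. It gives
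\[
C(f,3\epsilon)\lesssim\epsilon^{-\gamma}\log_2^7(2/\epsilon)\lesssim\epsilon^{-\gamma-\delta}.
\]

(RHS) Assume that $\|f\|_{M^{\gamma-\delta}}+\|f\|_{C^{1/\omega}}\le1$. By part 2 of Theorem \ref{thm:construct}, there is a constant $1\le K\lesssim1$ such that
\[
\cR_\eta(f,\epsilon)\le K(\epsilon^{1-\omega}+\eta\epsilon^{-\gamma/2})\qquad\text{for }\eta\le\epsilon\le1.
\]
Let $t=2K$. If $t\epsilon\ge1$, the zero network is within $\epsilon$ of $f/t$. Otherwise \eqref{eq:scale} gives
\[
\cR_{\eta(\epsilon)}(f/t,\epsilon)=t^{-1}\cR_{t\eta(\epsilon)}(f,t\epsilon)\le K(t^{-\omega}+t^{-\gamma/2})\,\epsilon^{1-\omega}\le\epsilon^{1-\omega}.
\]
Hence $\|f\|_{R^{\omega,\gamma}}\le2K$.
\end{proof}

\section{Conclusion}

When activations are measured on exact forward passes, the ResNet norm is a H\"older norm. Minimizing it cannot by itself favour small circuits or escape the curse of dimensionality. When they are measured under noise, the parameter complexity also pays the noise level times the square root of the circuit size. The correspondence sought in \cite{jacot} then holds with the same rate on both sides.

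Three questions remain open here. We do not know whether the logarithms behind the $\delta$ in Theorem \ref{thm:noisy} can be removed. Our sums over scales need $\omega>1$, so the case $\omega=1$ of exact representation is not settled. Finally, $R_\eta$ is no easier to differentiate than $R$, and we make no claim about training. It would be interesting to know whether injecting noise into the hidden layers during training controls a quantity of this kind.

\end{document}
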